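# Anomaly Search over Aggregated Independent Processes: Sharp Limits of Hierarchical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical search can locate an anomaly among $M$ processes with $O(\log M)$ observations, provided that aggregated observations stay informative at every level of a tree. We determine what is possible when each observation must be computed from fresh, independent samples of the processes. We consider one uniformly placed anomaly, whose samples have Kullback–Leibler (KL) divergence at most $D$ from the normal ones. Each measurement may have at most $N$ anomalous distributions, as in composite models with finite parameter sets. For fixed $D$, fixed error probability $\varepsilon$ and $\ln N=o(\ln M)$, we prove that every policy, with any adaptively chosen aggregation rules, needs on average
$$(1-o(1))\,(1-\varepsilon)\,\frac{\ln^2M}{C_ND}$$
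observations, where $C_1=1/e$, $C_2=2/e$ and $C_N=\ln N$ for $N\ge3$. An explicit family of distributions, which depends on $M$, attains this bound including its constant. For $N\ge3$ it does so on a fixed binary tree. For fixed $N$ and $\varepsilon\le1/2$, we also find the optimal sample complexity of every known pair of distributions up to a constant factor. It is logarithmic exactly when the anomaly can emit samples that a normal process never emits, and sublinear exactly when the $\chi^2$ divergence is infinite.

## I. Introduction

Monitoring systems for networks, radio spectrum and infrastructure often watch far more data streams than they can inspect individually. A standard remedy is to measure aggregates, such as the merged traffic of a block of addresses, and to refine the aggregate that looks suspicious. The aggregates usually form a tree, and one hopes to spend a bounded number of samples on each level.

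Wang, Cohen and Zhao [2] realized this hope for known distributions with the Information-Directed Random Walk (IRW). Wolff, Gafni, Revach, Shlezinger and Cohen [1] treated composite hypotheses, in which an anomalous node at level $l$ has an unknown parameter from a finite set $\Theta_1^{(l)}$. Their Hierarchical Dynamic Search (HDS) has a search cost of $B\log_2M$ samples, which they compare with an entropy lower bound of the same order. Both results specify the distributions at each level directly, and assume that they remain separated at all levels.

In many applications, however, the upper levels are produced from the leaves. In the Poisson experiment of [1], for example, a node observes the minimum of the waiting times beneath it. This raises a design question. If we may choose both the aggregation rules and the policy, how fast can the search be? The composite model adds a resource to this question, since the parameter of an anomalous node may reveal where inside the node the anomaly lies.

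We answer the question for a single anomaly, independent processes and at most $N$ anomalous distributions per measurement.

1. **A log-squared lower bound.** With KL divergence at most $D$, the cost is at least $(1-o(1))(1-\varepsilon)\ln^2M/(C_ND)$ when $\ln N=o(\ln M)$ (Theorem 1). This holds even if the tree is abandoned and a new aggregation rule is chosen at every step.
2. **A matching construction.** Suitable $M$-dependent Bernoulli processes attain the constant (Theorem 2). A binary tree suffices for $N\ge3$, and loses less than 7% for $N\le2$. At bounded divergence, a cost of $O(\log M)$ is attainable if and only if $N=M^{\Omega(1)}$ (Corollary 1).
3. **Every pair of distributions.** For fixed $N$ and error probability at most $1/2$, one explicit integral gives the optimal cost up to a constant factor (Theorem 3). The order of this cost is attained on the tree by summing transformed samples.

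Section II gives the model and the related literature. Section III states the results and outlines their proofs. Section IV evaluates them on specific distributions, and Section V concludes. Complete proofs are in the appendices.

## II. System Model and Preliminaries

### A. Problem Formulation

**Anomaly Detection:** There are $M=2^L$ processes. One of them, the target $m^*$, is anomalous and is chosen uniformly. At each time step every process produces a *raw sample*. Given $m^*$, the raw samples are independent across processes and time. They have density $g$ for the target and $f$ for the other processes, with respect to a $\sigma$-finite measure $\mu$, and the two distributions differ. We take $f$ and $g$ as known, so our lower bounds also apply when $g$ is unknown.

**Aggregated Sampling:** A *probe* is a possibly randomized function of the $M$ raw samples of one time step, with values in any space. Let $P_m$ be the law of its output when $m^*=m$, and let $P_0$ be the law when all inputs are normal. The distinct laws among $P_1,\dots,P_M$ that differ from $P_0$ are the *signatures* of the probe. We assume the following throughout.

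- **A1.** At each time step the decision-maker observes the output of one probe, and nothing else.
- **A2.** Every probe has at most $N$ signatures.

A sum, a minimum, or any other symmetric function of a pool of processes has at most one signature. In the model of [1], a node containing the target has a law indexed by $\Theta_1^{(l)}$. Hence, whenever that model is generated by independent processes as in A1, assumption A2 holds with $N=\max_l|\Theta_1^{(l)}|$. The model of [2] has $N=1$.

**Search Policy:** A policy selects probes adaptively, stops at a time $\tau$, and declares a process $\hat m$. It may be randomized. A *free policy* may use any probe satisfying A2. A *tree policy* fixes one such probe in advance for each node of the complete binary tree, depending only on the processes beneath that node, and then selects nodes. Leaves are at level $0$.

**Aim:** The performance measures are the error probability $P_{\rm Err}=\mathbb P(\hat m\ne m^*)$, the sample complexity $Q=\mathbb E\tau$, and the Bayes risk $R=P_{\rm Err}+cQ$ with $c\in(0,1)$. Let $T_{\rm free}(M,N,D,\varepsilon)$ be the infimum of $Q$ over all pairs with $D(g\|f)\le D$ and all free policies with $P_{\rm Err}\le\varepsilon$. Define $T_{\rm tree}\ge T_{\rm free}$ in the same way. Our constant is
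$$C_N=\max\Big\{\sum_{j=1}^Nb_j\ln\frac1{b_j}:\ b_j\ge0,\ \sum_jb_j\le1\Big\}=\begin{cases}N/e,&N\le2,\\ \ln N,&N\ge3.\end{cases}\tag{1}$$
By concavity, the maximum is attained at $b_j=\min\{1/e,1/N\}$.

### B. Divergence After Pooling

The information that survives in a pool of $s$ processes will be measured by
$$h(s)=\int\frac{(g-f)^2}{g+sf}\,d\mu,\qquad H(w)=h(e^w).$$
Up to the factor $1+s$, this is a Györfi–Vajda divergence [3].

**Lemma 1.** *(a) The function $h$ is positive, continuous and nonincreasing, $sh(s)$ is nondecreasing, and $h(1)\le2$. As $s\to\infty$, we have $h(s)\to\int_{\{f=0\}}g\,d\mu$ and $sh(s)\to\chi^2(g\|f)\in(0,\infty]$.*

*(b) $\int_1^\infty H(w)\,dw\le D(g\|f)\le1+\int_0^\infty H(w)\,dw$.*

*Proof.* Part (a) follows from the form of the integrand, by dominated and monotone convergence. For (b) we use the known identity
$$D(g\|f)=\int_0^\infty\frac{s\,h(s)}{(1+s)^2}\,ds,$$
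which is [4, Eq. (26)] with $s=1/t$. The upper bound follows because $sh(s)\le2$ for $s\le1$. For the lower bound, write the identity as $\int_{\mathbb R}\sigma(w)^2H(w)\,dw$ with $\sigma(w)=e^w/(1+e^w)$. We have $\int_{-\infty}^w\sigma^2=\ln(1+e^w)-\sigma(w)\ge(w-1)_+$. Since $H$ is nonincreasing, integrating this inequality over the superlevel sets of $H$ gives the claim. ∎

### C. Related Literature

The closest works are [1], [2] and the confidence-bound random walk of [5]. Their lower bounds on the search cost are of entropy type, as in [6], and have order $\log M$. In [2], upper bounds are also given for prescribed rates of signal decay with the level. Search with measurement-dependent noise [7], [8] likewise takes the dependence of the noise on the query size as given. Here that dependence is derived from the raw distributions and optimized over all aggregation rules.

Observations that mix fresh independent samples were studied by Cho, Xu and Lai [9] and by Geng, Xu and Lai [10]. The former obtain error exponents and sufficient sample sizes for non-adaptive linear measurements. The latter study search with mixtures of two sequences. Shamir [11] proves lower bounds for finding one biased coordinate when each sample is compressed to a few bits. We place no limit on the size of the output, and limit the number of its possible laws.

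Several ingredients are borrowed. Averaging likelihood ratios over indistinguishable positions is the basis of anonymous detection [12]. Truncating the likelihood ratio before a second-moment calculation is standard for sparse mixtures; see [13]. The value $1/e$ is familiar from the Poisson channel without dark current [14]. The walk used in Theorem 3 is that of Feige, Raghavan, Peleg and Upfal [15], with level-dependent sample sizes as in [2]. The main new step combines a family of pruned Fano inequalities, one for each scale of the posterior, into one bound for arbitrary adaptive probes.

## III. Limits of Hierarchical Search

### A. Lower Bound

**Theorem 1.** *Assume A1–A2 and $D(g\|f)\le D<\infty$. For every $\eta\in(0,1]$, every free policy with $P_{\rm Err}\le\varepsilon<1$ satisfies*
$$Q\ \ge\ \frac{(1-\varepsilon)\Big[\ln\frac MN-\frac2\eta-\frac1{1-\varepsilon}\Big]_+^2}{D\,\big[(1+\eta)C_N+\eta(10+D)\big]}.\tag{2}$$

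*Proof.* The complete proof is in Appendix A, and we outline it here. When the posterior is spread over about $e^u$ processes, a probe yields roughly at most $C_NH(u)$ nats. The search must move $u$ from $\ln M$ to $0$, which suggests a cost of $\int_0^{\ln M}du/(C_NH(u))$. By Lemma 1, all scales share one budget, $\int_1^\infty H\le D$. The Cauchy–Schwarz inequality then gives $\ln^2M/(C_ND)$.

The difficulty is that a posterior can have mass on many scales at once, and one probe can address several of them. For each $u$, we discard hypotheses once they become heavy at scale $u$, and prove a Fano inequality for the remaining ones. We then integrate these inequalities over $u$, with weights under which a single probe contributes only about $C_N$ in total. ∎

### B. Algorithm Design and Performance Analysis

**Rationale:** Equality in the Cauchy–Schwarz step requires $H$ to be flat. We therefore take $g={\rm Bernoulli}(p)$ and $f={\rm Bernoulli}(\alpha)$, with $p\approx D/\ln M$ and $\alpha\ll p/M$. The target rarely emits a one, but a one stands out even in a pool of all the processes. Each such event should reveal as much of the location as the signatures allow.

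**Node Probe:** For $N\ge2$, place the processes at the points $0,1/M,\dots,(M-1)/M$. A node at depth $d$, that is, at level $L-d$, is then a dyadic interval of length $2^{-d}$. Split its processes into $N$ classes according to their $(d+1)$-th digit in base $N$. The node outputs $N$ bits, each the OR of one class. Every class is padded with independent ${\rm Bernoulli}(\alpha)$ dummy bits to a total of $2^{L-d}$ bits. The output laws then depend only on the level and on the class of the target, exactly as in the model of [1].

**Search:** In stage $d=0,1,\dots,\lceil\log_NM\rceil-1$, the first $d$ digits of the target are known. They specify a half-open interval of length $N^{-d}$, which meets at most two nodes at depth $d$. Probe these nodes in turn until a one appears. Its position is taken as the next digit.

Appendix B adds a time limit and gives the variants for $N\le2$.

**Theorem 2.** *Let $0<D\le\ln M$, $N\ge1$ and $0<\xi<1/3$. In each case below there is a Bernoulli pair with $D(g\|f)\le D$, and a policy satisfying A1–A2, such that $P_{\rm Err}\le3\xi$ and*
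$$Q\le(1+\xi)\,\frac{\Gamma}{D}\,\ln\frac{NM\Gamma}{\xi^2},\qquad
\Gamma=\begin{cases}\lceil\log_NM\rceil+6,&\text{tree policy, }N\ge3,\\ (2/N)\log_2M,&\text{tree policy, }N\le2,\\ (e/N)\lceil\ln(M/\xi)\rceil,&\text{free policy, }N\le2.\end{cases}$$

*Proof.* See Appendix B. If normal processes never emitted a one, the search would take at most $\Gamma/p$ steps on average. We choose $\alpha$ small enough that this idealization rarely fails, and then choose $p$ to meet the divergence constraint. ∎

**Corollary 1.** *Fix $D>0$ and $\varepsilon\in(0,1)$, and let $M\to\infty$.*

*(a) If $\ln N=o(\ln M)$, then*
$$T_{\rm free}=(1+o(1))\,(1-\varepsilon)\,\frac{\ln^2M}{C_ND}.$$
*The same holds for $T_{\rm tree}$ if $N\ge3$. For $N\le2$, we have $T_{\rm tree}/T_{\rm free}\le2/(e\ln2)+o(1)$, where $2/(e\ln2)<1.07$.*

*(b) If $\ln N=o(\ln M)$ and $\ln(1/c)=o(\ln M)$, the least Bayes risk over pairs with $D(g\|f)\le D$ and free policies is*
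$$(1+o(1))\min\Big\{1,\ \frac{c\ln^2M}{C_ND}\Big\}.$$
*For $N\ge3$, tree policies achieve it.*

*(c) Uniformly in $1\le N\le M$, both $T_{\rm free}$ and $T_{\rm tree}$ are $\Theta(\ln^2M/\ln(2N))$.*

*Proof.* (a) Apply Theorem 1 with $\eta=(\ln M)^{-1/2}$. For the upper bounds, guess immediately with probability $\varepsilon-3\xi$, and otherwise apply Theorem 2 with $\xi=1/\ln M$.

(b) Keep the same $\eta$, and let $T=\ln^2M/(C_ND)$. A policy with error probability $e_0>1-\eta$ has $R>1-\eta$. Otherwise (2) gives $R\ge e_0+(1-o(1))(1-e_0)cT$, uniformly in $e_0$. For the upper bound, either guess or apply Theorem 2 with $\xi=c/\ln M$.

(c) The upper bound is Theorem 2 with $\xi=\varepsilon/3$. For $N\le\sqrt M$, the lower bound is (2) with $\eta=1$. For larger $N$, note that under any prior $r$ a probe carries at most $\sum_mr(m)D(P_m\|P_0)\le D$ nats. Lemma 3 of Appendix A with $u=0$ then gives $Q\ge((1-\varepsilon)\ln M-1)/D$. ∎

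### C. Arbitrary Distributions

We now treat a given pair $(f,g)$, with no assumption on its divergence. Define
$$\Phi(x)=\int_1^x\frac{ds}{s\,h(s)}.$$

**Theorem 3.** *Let $0<\varepsilon\le1/2$.*

*(a) Under A1–A2, if $M\ge16N$, every free policy with $P_{\rm Err}\le\varepsilon$ satisfies*
$$Q\ge\frac{\Phi(M/(8N))}{4C_N+22}\ge\frac{\Phi(M)}{16N(4C_N+22)}.$$

*(b) There is a tree policy with one signature per node such that $P_{\rm Err}\le\varepsilon$ and*
$$Q\le300\Big(\Phi(M)+\frac{\ln(1/\varepsilon)}{h(1)}\Big).$$

*Proof.* See Appendix C. Part (a) uses the argument of Theorem 1 with different weights. In part (b), a node with $n$ processes outputs the sum of $(g-f)/(g+nf)$ over their raw samples. The target shifts the mean of this sum by $h(n)$, while its variance is at most $h(n)$. A random walk with backtracking then spends $O(1/h(2^l))$ samples at level $l$. ∎

Since $\Phi(M)\ge(\ln2)/h(1)$, the optimal cost is $\Theta(\Phi(M))$ for $M\ge16N$, with constants depending only on $N$ and $\varepsilon$.

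**Corollary 2.** *Fix $f$, $g$, $N$ and $\varepsilon\in(0,1/2]$. Let $Q^*(M)$ be the optimal sample complexity, over either free or tree policies.*

*(a) $Q^*(M)=O(\log M)$ if and only if $g$ gives positive mass to $\{f=0\}$.*

*(b) $Q^*(M)=o(M)$ if and only if $\chi^2(g\|f)=\infty$.*

*(c) $\sum_{L:\,2^L\ge16N}L/Q^*(2^L)<\infty$ if and only if $D(g\|f)<\infty$.*

*Proof.* By Lemma 1(a), $\Phi(M)/\ln M\to1/h(\infty)$ and $\Phi(M)/M\to1/\chi^2(g\|f)$. This proves (a) and (b). Monotonicity of $h$ gives
$$h(2^L)\le\frac{L\ln2}{\Phi(2^L)}\le2h(2^{L/2}).$$
The series in (c) therefore converges exactly when $\int_0^\infty H<\infty$. Now apply Lemma 1(b). ∎

### D. Discussion

Our bounds do not contradict [1] or [2]. They show when the separation assumption of those works can hold.

Suppose that $D(g\|f)<\infty$ and that $N$ is fixed. Some $n\ge2^l/(N+1)$ of the target positions beneath a level-$l$ node give the same output law. By data processing, its divergence from $P_0$ is at most $\mathbb E_f\,\varphi(\zeta_n)$. Here $\varphi(z)=z\ln z-z+1$, and $\zeta_n$ is the mean of $n$ independent copies of $g/f$. This bound tends to zero by the law of large numbers, since Jensen's inequality makes $\varphi(\zeta_n)$ uniformly integrable. The separation assumption thus fails at all sufficiently high levels.

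Noisy group testing is consistent with Corollary 2(a). There the raw states are noiseless, and the noise is added after pooling.

The results have limits. They concern one target and independent processes. Linear measurements with unrestricted real weights can have $M$ signatures, and are then covered only by Corollary 1(c). We have not determined the exact constant on a tree for $N\le2$, or the exact dependence on $N$ in Theorem 3.

## IV. Analytical Evaluations

Fix $N$ and $\varepsilon\le1/2$, and let $\ell=g/f$. In this section $\asymp$ allows constants that depend on the pair. For $s\ge1$,
$$h(s)\asymp\mathbb E_g\min\{1,\ell/s\}=\frac1s\int_0^s\mathbb P_g(\ell>t)\,dt.\tag{3}$$
Indeed, on $\{\ell\ge2\}$ the integrands defining the first two quantities agree within a factor of $8$. The set $\{\ell<2\}$ contributes $O(1/s)$ to each, and both are $\Omega(1/s)$. The costs below follow from (3) and Theorem 3.

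**Scenario 1: Exponential Distributions.** Let the normal rate be $\lambda_0$ and the anomalous rate be $\kappa\lambda_0$, with $\kappa\ne1$. For $\kappa>1$ the ratio $\ell$ is bounded. For $\kappa<1$ we have $\mathbb P_g(\ell>t)\asymp t^{-\kappa/(1-\kappa)}$. Hence
$$Q^*(M)\asymp\begin{cases}M^{\kappa/(1-\kappa)},&\kappa<1/2,\\ M/\ln M,&\kappa=1/2,\\ M,&\kappa>1/2.\end{cases}$$
The first experiment of [1] has $\kappa=10^3$. As $M\to\infty$, no aggregation with a bounded number of signatures improves its linear cost by more than a constant factor, although that factor depends on $\kappa$.

**Scenario 2: Gaussian Distributions.** Let $f=\mathcal N(0,1)$. A fixed shift in the mean has finite $\chi^2$ divergence, so $Q^*(M)\asymp M$. For $g=\mathcal N(0,\sigma^2)$ with $\sigma^2>2$, we have $\mathbb P_g(\ell>t)\asymp t^{-1/(\sigma^2-1)}(\ln t)^{-1/2}$. Hence $Q^*(M)\asymp M^{1/(\sigma^2-1)}\sqrt{\ln M}$.

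**Scenario 3: Nearly Log-Squared Cost for a Fixed Pair.** On the integers $k\ge1$, let $g(k)\propto k^{-2}\ln^{-2}(k+1)$ and $f(k)=2^{-k}g(k)$, and put the remaining mass of $f$ at $0$. Then $D(g\|f)<\infty$ and $h(s)\asymp1/(\ln s\,(\ln\ln s)^2)$ for large $s$. Hence $Q^*(M)\asymp\ln^2M\,(\ln\ln M)^2$. By Corollary 2(c), no fixed pair with finite KL divergence achieves $O(\ln^2M\,\ln\ln M)$.

## V. Conclusions

We studied the search for one anomaly when observations are computed from independent processes and have at most $N$ anomalous laws. At bounded KL divergence, the best possible cost has order $\ln^2M/\ln(2N)$ for $N\le M$. For $\ln N=o(\ln M)$ we found its exact constant, which a binary tree attains when $N\ge3$. For a given pair of distributions and fixed $N$, the order of the cost is determined by the upper tail of the likelihood ratio.

## Appendix A: Proof of Theorem 1

For a probe, let $S_0=\{m:P_m=P_0\}$. Let $S_1,\dots,S_N$ be the sets of positions giving each signature, and let $n_j=|S_j|$. Classes of probability zero are omitted from all sums.

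**Step 1: Bound the information in one probe.**

**Lemma 2.** *Let $m^*$ have any prior $r$, let $\rho_j=r(S_j)$, and let $Y$ be the output of the probe. For any $s_1,\dots,s_N\ge1$,*
$$I(m^*;Y)\le\sum_{j\ge1}\rho_j\,h(s_j)\Big[\ln\frac1{\rho_j}+\min\{1,h(s_j)\}+\frac{4s_j}{n_j}\Big].$$

*Proof.* Define densities on the vector of raw samples by
$$z_0(x)=\prod_if(x_i),\qquad z_j(x)=\frac1{n_j}\sum_{m\in S_j}g(x_m)\prod_{i\ne m}f(x_i)\quad(j\ge1).$$
The probe maps $z_j$ to the common law of $Y$ for targets in $S_j$. The law of $Y$ depends on $m^*$ only through its class, so data processing gives
$$I(m^*;Y)\le\int\mathcal J(z)\,d\mu^{\otimes M},\qquad\mathcal J(z)=\sum_{j\ge0}\rho_jz_j\ln\frac{z_j}{\sum_i\rho_iz_i}.$$
The function $\mathcal J$ is convex and positively homogeneous on the nonnegative orthant, and hence subadditive.

For $j\ge1$, put $t_j=s_j+2$ and split $g=\min\{g,t_jf\}+(g-t_jf)_+$. This splits $z_j$ as $z_j'+z_j''$. Set $z_0'=z_0$. Subadditivity gives
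$$\mathcal J(z)\le\mathcal J(z')+\sum_{j\ge1}\rho_jz_j''\ln\frac1{\rho_j},\qquad\int z_j''=p_j:=\int(g-t_jf)_+\,d\mu.$$

We have $z_j'=z_0\zeta_j$, where $\zeta_j$ is the mean over $m\in S_j$ of $\ell_j(x_m)$, and $\ell_j=\min\{g/f,t_j\}$. Set $\zeta_0=1$. The function $\varphi(z)=z\ln z-z+1$ lies between $0$ and $(z-1)^2$. Therefore
$$\mathcal J(z')=z_0\Big[\sum_j\rho_j\varphi(\zeta_j)-\varphi\Big(\sum_j\rho_j\zeta_j\Big)\Big]\le z_0\sum_{j\ge1}\rho_j(\zeta_j-1)^2.$$
Since $\mathbb E_f\ell_j=1-p_j$, independence gives $\int z_0(\zeta_j-1)^2=p_j^2+{\rm Var}_f(\ell_j)/n_j$.

It remains to bound $p_j$ and the variance. The identity
$$(g-(s+2)f)(g+sf)=(g-f)^2-(s+1)^2f^2$$
shows that $p_j\le h(s_j)$, and clearly $p_j\le1$. Also, $(z-1)^2/(z+s)$ is increasing for $z\ge1$. Hence
$${\rm Var}_f(\ell_j)\le\mathbb E_f(\ell_j-1)^2\le(2s_j+2)\,\mathbb E_f\frac{(\ell_j-1)^2}{\ell_j+s_j}\le4s_jh(s_j).\qquad∎$$

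**Step 2: Bound the information needed at each scale.**

We may assume that $Q<\infty$. Draw the private randomness of the policy at time $0$ and include it in the history. Let $\pi_t$ be the posterior of $m^*$ after $t$ observations.

Fix $u\ge0$, and let $A_{-1}$ contain all processes. To obtain $A_t=A_t(u)$, start from $A=A_{t-1}$ and repeatedly delete the lowest-indexed $m\in A$ with $\pi_t(m)>e^{-u}\pi_t(A)$, until there is none. In particular,
$$\pi_t(m)\le e^{-u}\quad\text{for all }m\in A_t(u).\tag{4}$$
Let $a_t(u)=\pi_t(A_t(u))$. Let $I_t(u)$ be the mutual information of the next probe under the prior $\pi_t(\cdot\mid A_t(u))$, with $I_t(u)=0$ if $a_t(u)=0$. These objects belong to the analysis and do not alter the policy.

**Lemma 3.** *For $0\le u\le\ln M$,*
$$\mathbb E\sum_{t<\tau}a_t(u)I_t(u)\ge(1-\varepsilon)(\ln M-u)-1.$$

*Proof.* Let $V(\pi,A)=\sum_{m\in A}\pi(m)\ln(\pi(A)/\pi(m))$, which is $\pi(A)$ times the entropy of $\pi(\cdot\mid A)$. It starts at $\ln M$ and stays in $[0,\ln M]$. By Bayes' rule, an observation lowers $V(\pi_t,A_t)$ by $a_tI_t$ in conditional expectation.

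Deleting an element $m$ of relative mass $\rho>e^{-u}$ lowers $V$ by
$$\pi(A)\Big[\rho\ln\frac1\rho+(1-\rho)\ln\frac1{1-\rho}\Big]\le(1+u)\,\pi(m).$$
The expected total posterior mass deleted up to time $\tau$ is $\beta=\mathbb P(m^*\notin A_\tau)$. Telescoping up to $\min\{\tau,T\}$ and letting $T\to\infty$ gives
$$\ln M\le\mathbb E\sum_{t<\tau}a_tI_t+(1+u)\beta+\mathbb E\,V(\pi_\tau,A_\tau).$$

Let $\varepsilon'=\mathbb P(m^*\in A_\tau,\ \hat m\ne m^*)$, so that $\varepsilon'\le\varepsilon$ and $\beta\le1-\varepsilon'$. Fano's inequality for $\pi_\tau(\cdot\mid A_\tau)$ bounds the last term by $(1-\beta)\ln2+\varepsilon'\ln M$. The expected sum is therefore at least $(1-\varepsilon')(\ln M-u)-1$. ∎

**Step 3: Combine the scales.**

**Lemma 4.** *Let $\eta\in(0,1]$, $u_0\ge\ln(N/\eta)$ and $U=\ln M-1/(1-\varepsilon)\ge u_0$. Let $W$ be positive, nondecreasing and locally absolutely continuous on $[u_0,\infty)$. Suppose that*
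$$W'\le\eta W\ \text{ a.e.},\qquad W(u)\,h(\eta e^u/N)\le1.$$
*Then, with $\gamma=\min\{1,h(\eta e^{u_0}/N)\}$,*
$$\big[(1+\eta)C_N+\gamma+10\eta\big]\,Q\ \ge\ (1-\varepsilon)\int_{u_0}^UW(u)\,du.$$

*Proof.* Let $dW$ be the measure with density $W'$ and an atom of mass $W(u_0)$ at $u_0$. Integrate Lemma 3 against $dW$ over $[u_0,U]$. Its right side becomes
$$(1-\varepsilon)\int_{[u_0,U]}(U-u)\,dW(u)=(1-\varepsilon)\int_{u_0}^UW(u)\,du.$$
By Tonelli's theorem, it suffices to show that for every history
$$\int_{[u_0,\infty)}a_t(u)I_t(u)\,dW(u)\le(1+\eta)C_N+\gamma+10\eta.\tag{5}$$

Fix the history and the next probe. For $j\ge1$, put $q_j=\pi_t(S_j)$ and $b_j(u)=\pi_t(S_j\cap A_t(u))$. By (4), $b_j(u)\le\sum_{m\in S_j}\pi_t(m)\mathbf 1\{e^u\le1/\pi_t(m)\}$. Consequently,
$$b_j(u)\le\min\{q_j,\ n_je^{-u}\},\qquad\int_{u_0}^\infty\frac{b_j(u)e^u}{n_j}\,du\le1.\tag{6}$$

Set $u_j=\max\{u_0,\ln(n_j/q_j)\}$ and $s_j(u)=(\eta/N)e^{\max\{u,u_j\}}\ge1$. Apply Lemma 2 with $\rho_j=b_j/a_t$. Since $a_t\le1$,
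$$a_t(u)I_t(u)\le\sum_{j\ge1}h(s_j(u))\Big[b_j\ln\frac1{b_j}+\gamma b_j+\frac{4\eta}N\cdot\frac{b_je^{\max\{u,u_j\}}}{n_j}\Big].$$
Let $\psi(q)=\max_{0\le b\le q}b\ln(1/b)$. We integrate the $j$-th term over two ranges.

*The range $[u_0,u_j]$.* Here $h(s_j(u))\le1/W(u_j)$, and the range has $dW$-measure $W(u_j)$. By (6), $b_je^{u_j}/n_j\le1$. The contribution is at most $\psi(q_j)+\gamma q_j+4\eta/N$.

*The range $(u_j,\infty)$.* Here $h(s_j(u))\,dW(u)\le\eta\,du$ and $b_j(u)\le q_je^{-(u-u_j)}$. The first two terms in the bracket total at most $b_j\ln(e/b_j)$, which is increasing in $b_j\in[0,1]$. Their integral in $du$ is thus at most
$$\int_0^\infty q_je^{-z}\Big(1+\ln\frac1{q_j}+z\Big)dz\le2q_j+\psi(q_j).$$
Using (6) for the third term, the contribution is at most $\eta\,[2q_j+\psi(q_j)+4\eta/N]$.

Finally, $\sum_jq_j\le1$, and (1) gives $\sum_j\psi(q_j)\le C_N$. Summing over the at most $N$ classes proves (5). ∎

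**Step 4: Choose the weights.**

Let $w_0=1+1/\eta$. For $w\ge w_0$, define
$$v(w)=e^{-\eta(w-w_0)}H(w_0)+\eta\int_{w_0}^we^{-\eta(w-z)}H(z)\,dz.$$
This is a weighted average of $H$ over $[w_0,w]$, so $v\ge H$. Hence $v'=\eta(H-v)$ lies in $[-\eta v,0]$. By monotonicity of $H$ and Lemma 1(b),
$$\int_{w_0}^\infty v=\frac{H(w_0)}\eta+\int_{w_0}^\infty H\le\int_1^\infty H\le D.$$
In particular, $H(w_0)\le\eta D$.

Take $u_0=w_0+\ln(N/\eta)$ and $W(u)=1/v(u-\ln(N/\eta))$. Since $1+\ln(1/\eta)\le1/\eta$,
$$U-u_0\ge\ln\frac MN-\frac2\eta-\frac1{1-\varepsilon}.$$
If the right side is not positive, (2) is trivial. Otherwise Lemma 4 applies with $\gamma\le\eta D$. The Cauchy–Schwarz inequality gives $\int_{u_0}^UW\ge(U-u_0)^2/D$, which proves (2). ∎

## Appendix B: Proof of Theorem 2

Let $\Lambda=\ln(NM\Gamma/\xi^2)>D$, $p=D/\Lambda$ and $\alpha=pe^{-\Lambda}$. Take $g={\rm Bernoulli}(p)$ and $f={\rm Bernoulli}(\alpha)$. Since $\alpha<p$, we have $D(g\|f)\le p\ln(p/\alpha)=D$.

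**Step 1: Analyze an ideal run.** In the ideal run, all normal samples and dummy bits are replaced by zero. We show that its duration $\tau_0$ satisfies $\mathbb E\tau_0\le\Gamma/p$, and that it errs with probability at most $\xi$.

*Tree, $N\ge2$.* Use the search of Section III-B. Every reported digit is correct. The final half-open interval has length at most $1/M$, so it identifies the target. A stage takes $1/p$ steps on average if its interval meets one node, and at most $2/p$ if it meets two.

For $N=2$ the interval always meets one node, so $\mathbb E\tau_0=L/p$. For $N\ge3$, fewer than $2^d$ of the possible intervals at stage $d$ meet two nodes. Each contains at most $MN^{-d}+1\le2MN^{-d}$ processes. The target lies in one of them with probability at most $2(2/N)^d$, and these probabilities sum to at most $6$.

*Tree, $N=1$.* Each node outputs the OR of its processes. Probe the two children of the current node in turn, and descend to the first that reports a one. This takes at most $2/p$ steps per level on average.

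*Free, $N\le2$.* Keep a set of candidates, initially all processes. At each step, assign every candidate independently to each of the $N$ disjoint classes with probability $1/e$, and leave it out otherwise. Observe the OR of each class. When a class reports a one, it becomes the new candidate set.

A report occurs with probability $Np/e$ per step. It retains the target, and retains each other candidate with probability $1/e$. After $\lceil\ln(M/\xi)\rceil$ reports, declare any remaining candidate. The expected number of wrong candidates is then at most $\xi$.

In every case, the law of a probe depends only on the class containing the target, so A2 holds.

**Step 2: Return to the actual run.** The actual policy stops and guesses if it sees a history that is impossible in the ideal run, or if it has not finished after $T=\lfloor\Gamma/(p\xi)\rfloor$ steps.

Couple the two runs through the target, its samples and the private randomness. Let $F$ be the event that some normal sample or dummy bit read by the probes of the ideal run actually equals one. These bits are independent of the ideal run, and at most $NM$ are read per step. Hence
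$$\mathbb P(F)\le NM\alpha\,\Gamma/p=\xi^2.$$
Outside $F$ the runs agree up to time $T$, and Markov's inequality gives $\mathbb P(\tau_0>T)\le\xi$. Therefore $P_{\rm Err}\le2\xi+\xi^2\le3\xi$, and
$$Q\le\frac\Gamma p+\xi^2T\le(1+\xi)\frac{\Gamma\Lambda}D.\qquad∎$$

## Appendix C: Proof of Theorem 3

**Step 1: Prove the lower bound.** Apply Lemma 4 with $\varepsilon=1/2$, $\eta=1$, $u_0=\ln N$ and $W(u)=1/h(e^u/N)$. By Lemma 1(a), $W$ is nondecreasing and $\ln W$ is $1$-Lipschitz, so the hypotheses hold. We obtain
$$(2C_N+11)\,Q\ge\tfrac12\Phi\big(M/(e^2N)\big)\ge\tfrac12\Phi\big(M/(8N)\big).$$
The function $\Phi$ is concave and $\Phi(1)=0$. Hence $\Phi(\lambda x)\le2\lambda\Phi(x)$ for $x\ge2$ and $\lambda\ge1$. Taking $\lambda=8N$ proves (a).

**Step 2: Construct the local test.** A node with $n=2^l$ processes outputs $\sum_mb(X_m)$, where $X_m$ are their raw samples and $b=(g-f)/(g+nf)$. This symmetric probe has one signature. The target raises its mean by $\int(g-f)b\,d\mu=h(n)$. With or without the target, its variance is at most $\int(g+nf)b^2\,d\mu=h(n)$.

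To test the node, average $k_l=\lceil32/h(2^l)\rceil\le34/h(2^l)$ outputs and compare the result with the midpoint of the two means. By Chebyshev's inequality, the test errs with probability at most $1/8$.

**Step 3: Analyze the walk.** Following [15], attach below each leaf a path of $r=\lceil\log_3(1/(2\varepsilon))\rceil\le2\ln(1/\varepsilon)$ extra vertices. Testing such a vertex means testing its leaf.

Start at the root. In each move, test the children of the current vertex with fresh samples, and go to the first one that tests positive. If none does, go to the parent, or stay if at the root. On reaching depth $L+r$, stop and declare the corresponding leaf.

Let $Z$ be the distance to the end of the target's path. Each move lowers $Z$ by one with conditional probability at least $3/4$, and otherwise raises it by at most one. Thus the walk stops almost surely, and $3^Z$ is a supermartingale. This has two consequences:

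- Starting from a value $z$, the process ever reaches $z+j$ with probability at most $3^{-j}$.
- From any value, it steps down and never returns with probability at least $\frac34\cdot\frac23=\frac12$. So a value that is reached is visited at most twice on average.

Let $v_d$ be the vertex at depth $d$ on the target's path. Consider the vertices at depth $d+j$ whose paths from the root leave the target's path at $v_d$. They can be reached only after $v_d$, and they have $Z=Z(v_d)+j$. The walk reaches this set with probability at most $3^{-j}$, and visits it at most $2\cdot3^{-j}$ times on average.

Each depth is therefore visited at most $2\sum_{j\ge0}3^{-j}=3$ times on average. A wrong declaration requires $j\ge r+1$, so
$$P_{\rm Err}\le\sum_{j>r}3^{-j}=\frac{3^{-r}}2\le\varepsilon.$$
Finally, $\sum_{l<L}1/h(2^l)\le\Phi(M)/\ln2$, and so
$$Q\le6\sum_{l=0}^{L-1}k_l+3rk_0\le\frac{204}{\ln2}\,\Phi(M)+\frac{204\ln(1/\varepsilon)}{h(1)}.$$
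This proves (b). ∎
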